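# ASTRAL's constrained search can require exponentially many genes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** ASTRAL stays statistically consistent when its search is limited to bipartitions found in the gene trees, and later versions enlarge this search space heuristically. The exact, exponential-time version needs only $O(f^{-2}\log n)$ genes, where $n$ is the number of species and $f$ is the shortest internal branch length in coalescent units. Whether the constrained versions need substantially more has remained open.

**Results:** For true gene trees under the multi-species coalescent, with one individual per species, we show that the worst-case requirement is exponential in $1/f$ and find the exponent. As $f\to0$, default ASTRAL succeeds with $\exp((\pi^2/6+o(1))/f)\log n$ genes, and the constant $\pi^2/6$ is optimal. It remains optimal after the search space is enlarged by consensus, clustering and subsampling rules that formalize the additions in ASTRAL-II and ASTRAL-III. The default search can also fail almost completely. On a complete binary species tree with $n\ge1/f$ and all internal branches of length $f$, and with $\exp(o(1/f))$ genes, its output has at most a $1/3+o(1)$ fraction of the quartets correct, with high probability.

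## 1 INTRODUCTION

ASTRAL (Mirarab *et al.*, 2014) maximizes quartet agreement with $k$ gene trees, over species trees whose bipartitions lie in a set $\mathcal X$. By default, $\mathcal X$ consists of the gene tree bipartitions. Mirarab *et al.* proved that this choice gives both polynomial running time and statistical consistency, and called for better ways to enlarge $\mathcal X$. ASTRAL-II (Mirarab and Warnow, 2015) and ASTRAL-III (Zhang *et al.*, 2018) do so using consensus trees and a similarity matrix.

Shekhar *et al.* (2018) showed that unconstrained ASTRAL needs $\Theta(f^{-2}\log n)$ genes in the worst case. They left open whether the default constraint changes this requirement dramatically. Uricchio *et al.* (2016) gave an upper bound on the number of genes needed before every true bipartition appears in a gene tree. McNulty (2026) improved that bound, and found in simulations that it is still not tight. We know of no earlier lower bound that separates constrained from unconstrained ASTRAL.

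We prove an exponential separation. Our main tool bounds the probability of a true bipartition, in any species tree, in terms of an effective resistance (Theorem 1). The resulting worst-case exponent is $\pi^2/(6f)$, and no tree is worse (Theorem 2). We then construct trees on which the enlargement rules defined in Section 3 leave this exponent unchanged (Theorem 3). Finally, we show that the default search space can contain no tree appreciably better than a random one, even if Boolean combinations of a bounded number of gene tree bipartitions are added (Theorem 4).

Several ingredients are classical. We use the duality between the coalescent and the Wright–Fisher diffusion (Tavaré, 1984; see Bryant *et al.*, 2012, for species trees) and the angular transformation of allele frequencies (Cavalli-Sforza and Edwards, 1967). Lemma 1 uses a change of drift in the style of Boué and Dupuis (1998). Exact recursions for monophyly probabilities were given by Mehta *et al.* (2016). That greedy consensus can prefer false clades, which our construction exploits, was shown by Degnan *et al.* (2009).

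## 2 APPROACH

*Model.* The species tree $T^*$ is rooted and binary, with leaf set $S$ of size $n$. One lineage starts at each leaf. Each pair of lineages in a branch merges at rate 1, and an infinite branch lies above the root. A branch is *internal* if it joins two internal nodes. Pendant lengths do not affect gene tree topologies, so all our examples can be made ultrametric. Restricting a gene tree to a subset of $S$ gives a gene tree of the restricted species tree. The input is $k$ independent unrooted gene tree topologies.

A species quartet with internal length $\ell$ appears in a gene tree with probability $1-\frac23e^{-\ell}$, and each alternative with probability $\frac13e^{-\ell}$ (Allman *et al.*, 2011). Suppose all internal branches have length at least $f$. By Hoeffding's inequality, every true quartet topology outnumbers both of its alternatives, except with probability at most

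$$2\binom n4\exp\left(-k(1-e^{-f})^2/2\right). \tag{1}$$

Outside this exceptional event, ASTRAL returns $T^*$ whenever $\mathcal X$ contains all its bipartitions.

*An electrical network.* Give each internal branch $e$ a resistance $r_e$ equal to its length, and each pendant branch resistance 2. The energy of a function $\theta$ on the nodes is

$$\sum_e\frac{(\Delta_e\theta)^2}{2r_e},$$

where $\Delta_e\theta$ is the difference across $e$. For a bipartition $A|B$, let $R$ be the effective resistance between the leaf sets $A$ and $B$. We use two standard facts (Doyle and Snell, 1984):

- The least energy with $\theta=\pi$ on $A$ and $\theta=0$ on $B$ is $\pi^2/(2R)$.
- Every unit flow $(i_e)$ from $A$ to $B$ satisfies $R\le\sum_e r_ei_e^2$.

Write $\sigma(x)=x(1-x)$ and $U(y)=-\ln\cos^2(y/2)$. Since $U'(y)=\tan(y/2)$, we have $U'(y)\ge y/2$ and $U(y)\ge y^2/4$ on $[0,\pi)$. We also have $U(y)\le y^2/2$ on $[0,2]$. If $\xi(t)$ equals $\sin^2(\theta(t)/2)$ or $\cos^2(\theta(t)/2)$, then $\xi'^2/\sigma(\xi)=\theta'^2$.

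Partition $S$ into $A$ and $B$, allowing $A$ to be empty. A merger is *mixed* if its descendants include species from both sets. For a point $p$ of the species tree, let $\Omega_p$ be the event that no mixed merger occurs below $p$. On this event, let $a$ and $b$ count the lineages of the two types at $p$, and define

$$G_p(x)=\mathbb E\left[x^a(1-x)^b\,\mathbf 1_{\Omega_p}\right].$$

LEMMA 1. *Let $p$ lie on an internal branch or the root branch, and let $0<y<\pi$. Let $\mathcal E_p(y)$ be the least energy of the network below $p$, with value $y$ at $p$, $\pi$ on $A$ and $0$ on $B$. Then $G_p(\sin^2(y/2))\le e^{-\mathcal E_p(y)}$.*

Proof: At the top of a pendant branch, $G$ is $x$ or $1-x$. At a node, the functions from the two child branches multiply. The operator $\mathcal L=\frac12\sigma(x)\partial_x^2$ sends $x^a(1-x)^b$ to

$$\binom a2x^{a-1}(1-x)^b+\binom b2x^a(1-x)^{b-1}-\binom{a+b}2x^a(1-x)^b.$$

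Hence $\partial_tG=\mathcal LG$ going up a branch. This is the semigroup of the Wright–Fisher diffusion, which preserves order.

Add $\varepsilon>0$ to every leaf function, and let $g$ be the result of the same recursion. Then $g\ge G$, and $g$ is a polynomial in $x$ that is strictly positive on $[0,1]$. Put $H=\partial_x\ln g$.

Run a process $X$ down the internal branches from $p$, starting at $\sin^2(y/2)$ and passing its value to both children at each node. Along a branch, let

$$dX=\sigma(X)H(X)\,dt+\sqrt{\sigma(X)}\,dW.$$

Going down we have $\partial_tg=-\mathcal Lg$, so Itô's formula gives

$$\frac d{dt}\mathbb E\ln g(X)=\tfrac12\mathbb E[\sigma H^2].$$

The mean $\mu=\mathbb EX$ satisfies $\mu'=\mathbb E[\sigma H]$. It stays in $(0,1)$, because $H$ is bounded and $\mathbb E\sigma(X)\le\sigma(\mu)$. By Cauchy–Schwarz, $\mu'^2\le\sigma(\mu)\mathbb E[\sigma H^2]$.

Define $\theta\in(0,\pi)$ by $\mu=\sin^2(\theta/2)$. Along a branch of length $\ell$, the quantity $\mathbb E\ln g(X)$ therefore increases by at least $\frac12\int\theta'^2\ge(\Delta\theta)^2/(2\ell)$.

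Sum over the internal branches below $p$, using additivity of $\ln g$ at nodes, and apply Jensen's inequality at the leaves. This gives

$$g_p(\sin^2(y/2))\le \exp\left(-\sum_{e\text{ internal}}\frac{(\Delta_e\theta)^2}{2r_e}\right)\prod_{i\in A}\left(\varepsilon+\sin^2\frac{\theta_i}2\right)\prod_{i\in B}\left(\varepsilon+\cos^2\frac{\theta_i}2\right).$$

Here the products run over leaves below $p$, and $\theta_i$ is the value at the parent of $i$. Maximize the right side over node values in $[0,\pi]$ and let $\varepsilon\to0$. The leaf factors are then at most $e^{-(\pi-\theta_i)^2/4}$ and $e^{-\theta_i^2/4}$, which supply the pendant terms of the energy. ∎

THEOREM 1. *Let $A|B$ be a bipartition of a species tree on $n$ species, with effective resistance $R$. A gene tree contains $A|B$ with probability at most $4n^3\exp(-\pi^2/(2R))$.*

Proof: Put $E=\pi^2/(2R)$, and name the sides so that $A$ is a clade. Mixed mergers occur only on the path that starts at the parent of this clade and continues up through the root branch. Let $p$ be the point at distance $t$ along that path. Mixed mergers have rate at least 1 until the first one occurs, so $\Pr(\Omega_p)\le e^{-t}$.

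Choose $y$ with $\sin^2(y/2)=1/n$. Let $\nu$ be the number of species not below $p$; all of them are in $B$. Extend a minimizer for $\mathcal E_p(y)$ by giving the value $y$ to all remaining internal nodes. This shows that

$$E\le\mathcal E_p(y)+\nu y^2/4\le\mathcal E_p(y)-\nu\ln(1-1/n).$$

Since $b\le n-\nu-1$, we also have

$$G_p(1/n)\ge n^{-1}(1-1/n)^{n-\nu-1}\Pr(\Omega_p,\ a=1).$$

Lemma 1 now gives $\Pr(\Omega_p,\ a=1)\le n e^{1-E}$. In the root branch, the same bound holds for $b=1$ by symmetry.

If the gene tree contains $A|B$, then $A$ or $B$ is a clade of the rooted gene tree. The first mixed merger must therefore occur when $a=1$, or in the root branch when $b=1$. In these states its rate $ab$ is at most $n$. The probability is thus at most

$$n\int_0^\infty\min\{e^{-t},\,2ne^{1-E}\}\,dt\le n(2enE+1)e^{-E}.$$

Setting $\theta=\pi/2$ at all internal nodes shows that $E\le\pi^2n/16$, and the result follows. ∎

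*Example.* Join the roots of two complete binary trees on 256 leaves by an edge. Root the result on a pendant edge, and give every internal branch length $f=0.02$. The uniform flow gives $R\le3f+1/64$, so the central bipartition has probability below $2.5\times10^{-20}$. With $10^{18}$ genes, default ASTRAL succeeds with probability below 0.025. By (1), exact ASTRAL succeeds with probability above 0.975 using 140,000 genes.

The term $3f$ consists of $f$ for the central edge and $f/2+f/4+\cdots$ for each side. The next theorem shows that this is the worst case.

THEOREM 2. *Suppose all internal branches have length at least $f$, where $f\le1/4$. Each clade of the species tree appears in a gene tree with probability at least $e^{-19}f^9\exp(-\pi^2/(6f))$. Consequently, if $\mathcal X$ includes the gene tree bipartitions, then $O(f^{-9}e^{\pi^2/(6f)}\log(n/\delta))$ genes suffice for ASTRAL to return $T^*$ with probability at least $1-\delta$.*

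Proof: Put $\rho=1/(1+f)$.

*Step 1: lineages of one type.* We claim that the number $N$ of lineages leaving the top of any branch satisfies

$$\mathbb E\left[(\rho\cos^2(y/2))^N\right]\ge\exp\left(-\frac{y^2}{4f}-5\right)\qquad(0\le y\le\pi/2). \tag{2}$$

Define $\tilde y\in(0,\pi)$ by $\cos^2(\tilde y/2)=\rho\cos^2(y/2)$. Then $\tilde y\le2$, and $U'(y)\ge y/2$ gives $\tilde y^2\le y^2+4f$.

Assign the angle $\theta=\tilde y$ to the top of the branch, and $2^{-i}\tilde y$ to each internal node $i$ branches below it. Interpolate linearly, and put $\xi=\cos^2(\theta/2)$. When a branch holds $\alpha+1$ lineages, the upward drift of $\xi^\alpha$, divided by $\xi^\alpha$, is

$$\frac{\alpha\xi'}\xi+\frac{\alpha(\alpha+1)(1-\xi)}{2\xi}\ge-\frac{\xi'^2}{2\sigma(\xi)}=-\frac{\theta'^2}2.$$

So an internal branch multiplies $\mathbb E\xi^\alpha$ by at least $\exp(-(\Delta\theta)^2/(2f))$. At a node, the two expectations multiply, with an extra factor $\xi\ge e^{-\theta^2/2}$. One further factor $\xi$ at the top converts the exponent $N-1$ to $N$.

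There are at most $2^{i-1}$ internal nodes at depth $i$. Summing the geometric series bounds the total loss in the exponent by $\tilde y^2/(4f)+\tilde y^2$, which proves (2).

*Step 2: lineages of two types.* Let $A$ be a clade other than $S$ or a single leaf, and let $B=S\setminus A$. Follow the path upward from the most recent common ancestor of $A$, measuring distance $t$. Put $\gamma=\pi/3$ and $d=\lceil\log_2(1/f)\rceil$. Let $\theta(t)$ be piecewise linear, with $\theta(if)=2^{1-i}\gamma$ for $0\le i<d$ and $\theta(df)=0$. Then

$$\tfrac12\int_0^{df}\theta'^2\,dt\le\frac{2\gamma^2}{3f}+3.$$

Now put $\xi=\sin^2(\theta/2)$, $\alpha=a-1$ and $\beta=\max(b-1,0)$. Define

$$M_t=(\rho\xi)^\alpha(\rho(1-\xi))^\beta$$

until the first mixed merger, and $M_t=0$ afterwards. Write $w=\alpha+\beta$ and $z=\alpha(1-\xi)-\beta\xi$. Between nodes, the drift of $M$ is at least $M$ times

$$\frac{z\xi'}{\sigma(\xi)}+\frac12\left[\frac{\alpha(\alpha+1)}{\rho\xi}+\frac{\beta(\beta+1)}{\rho(1-\xi)}-(w+1)(w+2)\right].$$

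Since $\alpha^2/\xi+\beta^2/(1-\xi)=w^2+z^2/\sigma(\xi)$, the bracket is at least

$$z^2/\sigma(\xi)+fw^2-2w-2\ge z^2/\sigma(\xi)-1/f-2.$$

Completing the square in $z$ shows that the drift is at least $-(\theta'^2/2+1/f)M$.

Because $\xi(0)=\cos^2(\gamma/2)$, applying (2) to the two child branches gives $\mathbb EM_0\ge\exp(-\gamma^2/(2f)-10)$.

The $i$th ancestral node lies at $t\ge if$, where $\theta\le2^{1-i}\gamma$. The number $N$ of lineages joining there is independent of the process so far, and $\beta$ increases by at most $N$. By (2), that node multiplies $\mathbb EM$ by at least $\exp(-4^{1-i}\gamma^2/(4f)-5)$. There are at most $d$ such nodes before $df$. Therefore

$$\lim_{t\uparrow df}\mathbb EM_t\ge\exp\left(-\left(\tfrac23+\tfrac12+\tfrac13\right)\frac{\gamma^2}f-6d-13\right)\ge e^{-19}f^9e^{-\pi^2/(6f)}.$$

We have $M\le1$ and $\xi(df)=0$. The limit is thus at most the probability that $a=1$ with no mixed merger, in which case $A$ is a gene tree clade. A union bound over clades, together with (1), gives the last assertion. ∎

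## 3 SEARCH SPACES AND MODEL TREES

Theorem 1 alone says nothing about an enlarged search space, which can contain a bipartition that no gene tree has. We now define such a space and a tree that defeats it.

*The enlarged search space.* For species $x$ and $y$, let $\mathrm{sim}(x,y)$ be the frequency of the topology $xy|zw$, averaged over all gene trees and all pairs $\{z,w\}$ of other species. UPGMA repeatedly joins the two clusters with the largest average similarity.

The *greedy consensus at threshold $t$* examines the gene tree bipartitions of frequency at least $t$, in decreasing order of frequency. It keeps each one that is compatible with those already kept. A *polytomy* is a node of degree greater than three, and deleting it divides $S$ into parts. A *transversal* contains one species from each part. A bipartition of a transversal extends to $S$ by keeping each part together.

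Fix $t_0\in(0,1]$. Let $\mathcal X^+$ contain every bipartition obtainable by the following rules, under any breaking of ties.

1. Take a bipartition of a gene tree or of the UPGMA tree.
2. Take any bipartition compatible with the greedy consensus at threshold 0.
3. Choose any $t\in[t_0,1]$, any polytomy of the greedy consensus at threshold $t$, and any transversal $Y$. Then take one of the following:
   - (a) a bipartition produced by UPGMA, started from the parts or run on $Y$;
   - (b) any bipartition of $Y$ compatible with the threshold-0 greedy consensus of the gene trees restricted to $Y$;
   - (c) a bipartition of $Y$ with one side consisting of a species $x$ and any number of the species most similar to $x$.

With $t_0=1/100$, these rules formalize the published additions of ASTRAL-II and ASTRAL-III for complete binary gene trees. They are deliberately generous: all transversals and all refinements are allowed, whereas those methods try only some. Our theorem concerns $\mathcal X^+$ as defined here; we have not compared it with the source code of any release.

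*The core tree.* Fix an integer $j\ge3$ and put $h=\lceil\log_2(1/f)\rceil$. Join the roots of two complete binary trees of depth $j$ by a central edge. Make one tip on the left a species $u$, and one tip on the right a species $v$. Make every other tip the root of a complete binary tree of depth $4h$, called a *block*.

Root the tree on the pendant edge of $v$, and give every internal branch length $f$. This core has $n_0=O(f^{-4})$ leaves. Let $A_0|B_0$ be its central bipartition. The false pair $\{u,v\}$ will mislead the consensus rules.

*The full tree.* On each side of the central edge, choose two block leaves. Replace each of these four leaves by a binary *heavy clade* of $\lceil n_0/f\rceil$ species, whose stem and internal branches have length $f^{-2}$. Call all other species *light*. The resulting tree $T_{j,f}$ has $n=O(f^{-5})$ species and central bipartition $A|B$. The heavy clades will mislead the similarity rules.

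## 4 RESULTS

*Results for the enlarged search space.*

THEOREM 3. *Fix $\epsilon>0$ and $t_0\in(0,1]$. There is a $j$ such that, for the species tree $T_{j,f}$, the probability that $A|B\in\mathcal X^+$ tends to 0 as $f\to0$, uniformly over*

$$f^{-3/2}\le k\le\exp\left((\pi^2/6-\epsilon)/f\right).$$

*In this range, ASTRAL with any $\mathcal X\subseteq\mathcal X^+$ fails with probability tending to 1.*

Proof: Implied constants may depend on $j$ and $t_0$. Except with probability at most $kn\exp(-f^{-2})=o(1)$, the two lineages entering each long branch merge within it, in every gene. Each gene tree is then a gene tree of the core, with four leaves replaced by the fixed heavy clades. We condition on this event. Steps 1–3 concern the core.

*Step 1: the central bipartition is absent.* Send a unit flow uniformly from the block leaves of $A_0$ to those of $B_0$, and put $\kappa=2^j/(2^j-1)$. On either side, the currents at depth $i$ from the central edge sum to 1, and each is at most $\kappa2^{-i}$. Hence

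$$R\le(1+2\kappa)f+O(f^4).$$

Choose $j$ so that $\pi^2/(2+4\kappa)>\pi^2/6-\epsilon/2$. By Theorem 1 and a union bound, with probability $1-o(1)$ no gene tree contains $A_0|B_0$.

*Step 2: probabilities of the other bipartitions.* We prove three bounds for a single gene tree.

**(i)** *Every nontrivial bipartition has probability $o(1)$, uniformly.*

Fix $m\ge2$. Take two leaves from the smaller side and $m$ from the larger. The core has internal depth $O(fh)=o(1)$, so with probability $1-o(1)$ none of these lineages merge below the root. Their gene tree is then exchangeable, and the chosen pair forms a cherry with probability at most $1/(m+1)$. Since $m$ is arbitrary, (i) follows. The same argument shows that every core quartet topology has probability $1/3+o(1)$, uniformly.

**(ii)** *The pair $\{u,v\}$ forms a cherry with probability at least $c_1f$, for a constant $c_1>0$.*

A lineage count within a branch satisfies $(\mathbb EN)'\le-(\mathbb EN-1)^2/2$. After time $f$, therefore, $\mathbb EN\le1+2/f$. The total number $Z$ of lineages arriving at block roots thus has $\mathbb EZ=O(1/f)$.

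Generate the genealogy of the block leaves first, and then add $u$ and $v$. Each added lineage joins the existing ones at total rate at most $Z$. The lineage of $u$ crosses $2j$ internal branches before meeting that of $v$ at the root. The conditional probability that they avoid all other lineages and merge within a further time $f$ is at least

$$e^{-(2j+2)fZ}(1-e^{-f}).$$

Jensen's inequality gives (ii).

**(iii)** *Every bipartition incompatible with $\{u,v\}$ has probability $O(f^2)$.*

Such a bipartition is nontrivial and separates $u$ from $v$. Exactly $Z+1$ mergers occur outside the blocks, so the gene tree path from $u$ to $v$ has at most $Z+2$ edges. The probabilities of all these bipartitions therefore sum to $O(1/f)$. Call a clade at depth $3h$ within a block a *sub-block*. It has $2^h\ge1/f$ leaves.

Suppose first that the bipartition cuts a sub-block. A two-colouring of the leaves of a complete binary tree that is nonconstant on some subtree at depth $i$ has at least $2^{i+1}$ images under automorphisms. For $i=0$, this follows from transitivity on leaves. For the induction step, suppose one half has an orbit of size $o\ge2$. The whole tree then has an orbit of size $o^2$ if its halves are equivalent, and at least $2o$ otherwise.

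Automorphisms of a block fix $u$ and $v$ and preserve the gene tree distribution. Our bipartition thus has at least $f^{-3}$ equally probable images, all separating $u$ from $v$. Its probability is $O(f^2)$.

Suppose instead that it cuts no sub-block. Being nontrivial, it has a whole sub-block on each side. Restrict the species tree to these two sub-blocks. They form a true bipartition of the restricted tree, and the uniform flow gives resistance $O(fh)$. Theorem 1 bounds the probability by $O(f^{-3})\exp(-\Omega(1/(fh)))=O(f^2)$. This proves (iii).

*Step 3: the consensus trees.* Consider any family of bipartitions, each of probability at most $p$. Their probabilities sum to at most $n_0$. The probability that one of them occurs in more than $\ell$ gene trees is therefore at most

$$n_0\binom k{\ell+1}p^\ell\le n_0k(ekp/\ell)^\ell.$$

Take $\ell=\lfloor\lambda k\rfloor-1$, where $\lambda=\Omega(f)$ and $p=o(\lambda)$. Since $k\ge f^{-3/2}$, we have $\ell=\Omega(k^{1/3})$ and $n_0=k^{O(1)}$, so the bound tends to 0.

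Apply this to (i) with $\lambda=t_0$, and to (iii) with $\lambda=c_1f/2$. Apply Chebyshev's inequality to (ii). With probability $1-o(1)$, both of the following hold:

- No nontrivial core bipartition has frequency at least $t_0$.
- The cherry $\{u,v\}$ is more frequent than every bipartition incompatible with it.

Every threshold-0 greedy consensus, of the core or the full gene trees, then contains $\{u,v\}$. This cherry conflicts with the central bipartition, so rule 2 cannot produce $A|B$.

At any threshold $t\ge t_0$, the consensus has exactly one polytomy. Its parts are the light singletons and the four heavy clades. Restricting the gene trees to any transversal gives the core gene trees. Hence rule 3(b) cannot produce $A|B$ either.

*Step 4: the similarities.* Up to an error of $o(1)$, a random pair $z,w$ falls into two independently and uniformly chosen heavy clades. The probability of $xy|zw$ is as follows.

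- It is 1 if $z,w$ share a heavy clade that contains neither $x$ nor $y$, or vice versa.
- It is $1/3+o(1)$ if the four species come from distinct core leaves.
- It is 0 if some heavy clade contains exactly one of $x,y$ and exactly one of $z,w$.

The case in which $z$ and $w$ both lie in the heavy clade of $x$ contributes between 0 and $1/16$, and likewise for $y$. The expected similarities are therefore, up to $o(1)$:

| Pair $x,y$ | Similarity |
|---|---|
| In the same heavy clade | at least $9/16$ |
| Both light | $\frac4{16}+\frac13\cdot\frac{12}{16}=\frac12$ |
| One light, one heavy | between $\frac3{16}+\frac13\cdot\frac6{16}=\frac5{16}$ and $\frac6{16}$ |
| In different heavy clades | at most $\frac2{16}+\frac13\cdot\frac2{16}+\frac2{16}=\frac7{24}$ |

These four ranges are separated by constant gaps. By Hoeffding's inequality and a union bound over pairs, the observed similarities have the same strict order with probability $1-o(1)$.

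Regard the light species and the four heavy clades as five classes. Every similarity within a class exceeds every similarity between classes. Each UPGMA run in rules 1 and 3(a) therefore completes all five classes before joining two of them. Its tree separates light from heavy species. That bipartition conflicts with $A|B$, since both $A$ and $B$ contain species of both kinds.

Finally, suppose the side built from $x$ in rule 3(c) equals $A\cap Y$ or $B\cap Y$. It contains two heavy representatives, and so one other than $x$. Every light species other than $x$ is more similar to $x$ than that representative is. The side therefore contains all light species, a contradiction. Together with Step 1, this excludes every rule. ∎

The lower limit on $k$ does not weaken the worst-case conclusion. The three four-species trees with internal length $f$ give gene tree distributions at pairwise Kullback–Leibler divergence $O(f^2)$. With $k<f^{-3/2}$, any method using unrooted topologies therefore succeeds with probability at most $1/3+o(1)$ on one of them.

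Now take any search space between the default and $\mathcal X^+$. Consider all species trees with at most $f^{-6}$ species and internal branches of length at least $f$. By Theorems 2 and 3, the number of genes needed to succeed with probability $1/2$ on every such tree is

$$\exp\left((\pi^2/6+o(1))/f\right).$$

On the same trees, exact ASTRAL needs $O(f^{-2}\log(1/f))$ genes.

*Results on the size of the error.* Theorem 3 establishes one missing branch. For the default search space, the error can be far larger. Let $\mathcal X_r$ contain every bipartition with a side obtained from at most $r$ sides of gene tree bipartitions by unions, intersections and complements. The sides may come from different genes. The default search space is $\mathcal X_1$.

THEOREM 4. *For every $\epsilon>0$ and integer $r\ge1$, there are $c,f_0>0$ with the following property. Let $f\le f_0$, let $T^*$ be a complete binary tree with $n\ge1/f$ leaves and all internal branches of length $f$, and let $k\le e^{c/f}$. With probability at least $1-e^{-c/f}$, every binary tree with bipartitions in $\mathcal X_r$ shares at most $(1/3+\epsilon)\binom n4$ quartets with $T^*$.*

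Proof: Assume $\epsilon<1$. Choose a power of two $q\ge12/\epsilon$, and put $\delta=\epsilon/8$ and $\eta=\delta/(8rq)$. Let the *groups* $S_1,\dots,S_q$ be the clades at depth $\log_2q$. Call a set $C$ *$\delta$-balanced on $Y$* if, for each $i$, the proportions of $Y\cap S_i$ and of $Y$ that lie in $C$ differ by at most $\delta$.

*Step 1: balanced bipartitions give an uninformative tree.* Suppose all sides of bipartitions of a binary tree $T$ are $\delta$-balanced on $S$. Choose $z_1,\dots,z_4$ independently and uniformly from four specified groups. Consider the event that the path from $z_1$ to $z_2$ and the path from $z_3$ to $z_4$ are vertex-disjoint in $T$.

Given any three of the leaves, the choices of the fourth that cause this event form either the empty set or a side of a bipartition of $T$. Replacing one leaf's distribution by the uniform distribution on $S$ therefore changes the probability by at most $\delta$. After four replacements, the probability is at most $1/3$ by symmetry.

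Four independent uniform leaves lie in distinct groups except with probability at most $6/q$. When they do, their groups determine their topology in $T^*$. Thus $T$ shares at most a fraction $1/3+4\delta+6/q\le1/3+\epsilon$ of its quartets with $T^*$. It remains to show that all sides in $\mathcal X_r$ are $\delta$-balanced.

*Step 2: reduction to a sample.* Choose a power of two $m$ with $\eta/(2f)<m\le\eta/f$. Form $Y$ by taking one uniform leaf from each clade at depth $\log_2m$, independently of the genes. For small $f$ we have $m\ge16q/\delta^2$.

Each sampled proportion is unbiased and has variance at most $q/(4m)$. By Chebyshev's inequality, a set that is not $\delta$-balanced on $S$ fails to be $\delta/2$-balanced on $Y$ with probability at least $1/2$. At the cost of a factor 2, it suffices to bound the probability of the latter failure for each fixed $Y$.

*Step 3: few sampled lineages merge below the root.* Let $N$ be the number of lineages from $Y$ that reach the root. In the restricted species tree, the resistance from the root to the leaves is at most $f+2/m\le(2+\eta)/m$. Lemma 1 with $A=\varnothing$, followed by Markov's inequality, gives

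$$\Pr(N\le(1-\eta)m)\le\exp\left(m\left[(1-\eta)U(y)-(1-\eta/2)y^2/4\right]\right).$$

Since $U(y)\sim y^2/4$ as $y\to0$, a small fixed $y$ makes this at most $e^{-c_2m}$, with $c_2=c_2(\eta)>0$.

*Step 4: comparison with exchangeable trees.* For each gene, choose one descendant in $Y$ of each lineage at the root. Given the history below the root, the gene tree on these representatives is a single-population coalescent tree. By sampling consistency, it can be extended to a single-population coalescent tree $\tau$ on all of $Y$. This yields independent exchangeable trees $\tau_1,\dots,\tau_k$.

Each side of a bipartition of the $i$th gene tree agrees, on its representatives, with a side of $\tau_i$, with $\varnothing$ or with $Y$. Hence, except with probability $ke^{-c_2m}$, every side $C$ in $\mathcal X_r$ differs on at most $r\eta m$ members of $Y$ from a set $C'$ built in the same way from the $\tau_i$. There are at most $2^{2^r}(4mk)^r$ such sets $C'$.

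Relabelling all the $\tau_i$ by one uniform permutation of $Y$ preserves their joint distribution. It also makes each $C'$ uniform among sets of its size. By the inequality of Hoeffding (1963) for sampling without replacement, each $C'$ fails to be $\delta/4$-balanced with probability at most $2q\exp(-\delta^2m/(8q))$.

Changing $r\eta m$ members changes each proportion by at most $\delta/8$. So if $C'$ is $\delta/4$-balanced on $Y$, then $C$ is $\delta/2$-balanced on $Y$. The total failure probability is at most

$$2ke^{-c_2m}+4q\,2^{2^r}(4mk)^r\exp\left(-\delta^2m/(8q)\right).$$

As $m>\eta/(2f)$, this is at most $e^{-c/f}$ when $c$ and $f_0$ are small enough. ∎

## 5 DISCUSSION AND CONCLUSIONS

The consistency theorem for default ASTRAL cannot be strengthened to a sample bound polynomial in $n$ and $1/f$. The same holds for every search space inside $\mathcal X^+$, with the same exponent $\pi^2/6$. The obstacle lies in the search space, since the quartet score identifies the correct tree from polynomially many genes.

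This also indicates a remedy. Outside the exceptional event in (1), the most frequent quartet topologies are exactly those of $T^*$, and a tree displaying them can be built in polynomial time. Adding its $n-3$ bipartitions to $\mathcal X$ restores the $O(f^{-2}\log n)$ guarantee. This observation follows directly from the analysis of Shekhar *et al.* (2018). Our lower bounds show that adding estimated species trees, as Mirarab *et al.* (2014) suggested, can reduce the worst-case requirement exponentially.

These are worst-case results for error-free gene trees. The trees in Theorem 3 are large and artificial, and the theorem does not predict failure on typical datasets. Theorem 4 does not cover similarity-based additions, and neither theorem covers search procedures that work without these constraint sets. It remains open whether $\mathcal X^+$ can be forced to lose a constant fraction of the quartets with exponentially many genes.
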